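# Sharp Lower Bounds for Switching Times Optimization with Prescribed Mode Sequences via Weighted Inversions

Claude

*Autonomous unpublished manuscript*

**Abstract:**
Sparse switching times optimization fixes a sequence of $N$ modes, drawn from $M$ subsystems, and lets the solver shrink unneeded intervals to zero. We determine the worst-case loss of this formulation when the sequence is chosen independently of the problem data. We consider problems with unit horizon, free final state, data bounded in $C^2$, and unrestricted state dimension. The best sequence of length $N\ge M$ has a worst-case optimality gap of order $\min\{M/N,\,M^3/N^2\}$, and the cyclic sequence attains this order. The lower bound already holds for switched integrators with time-invariant, mode-dependent, convex quadratic costs, and it persists under sufficiently small dwell times and switching costs. With a small uniform switching cost $\sigma$ and no dwell time, the shortest sequence that is exact for all such problems has length of order $\min\{M\sigma^{-1/2},\,M^{4/3}\sigma^{-1/3}\}$.

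**Keywords:**
Switching time optimization, switched systems, mode sequence, switching cost, dwell time, lower bounds.

## 1 Introduction

Switching times optimization (STO) adjusts the durations of a given sequence of modes. De Marchi [4], extending [3], combines it with dwell-time constraints and a cardinality cost, and solves the multiple shooting transcription by an augmented Lagrangian proximal method. Unlike insertion methods [5], this approach never changes the sequence: it selects a subsequence by setting durations to zero. The sequence length $N$ fixes the size of the transcription. Escaping local minima and extending the approach to mixed-integer optimal control are named in [4] as future work. We ask how much the formulation can achieve with $M$ subsystems, even if it is solved globally.

The usual way to build the sequence is to repeat $1,\dots,M$, since $K$ such sweeps contain every sequence of $K$ modes [12]. This costs a factor $M$. Sequences containing all permutations of $M$ symbols must have length about $M^2$ [10], but that does not bound the optimal cost, because a schedule with a different order may be almost as good. Known approximation results concern other questions. Rounding a relaxed control gives first-order accuracy [13], and [14] bounds the integrated control deviation under a switching budget; in both, the order of the modes may depend on the data. Higher-order discretizations are given in [16] for commuting controlled fields and in [11] for two noncommuting fields. Rates for vanishing switching penalties are obtained in [2] under controllability assumptions. We know of no earlier lower bound on the cost of an arbitrary prescribed sequence beyond the order $M^2/N^2$, which follows from the elementary two-mode chattering example.

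For uniformly smooth problems with free final state and unrestricted state dimension, we show that the worst-case order is $\min\{M/N,M^3/N^2\}$. Consequently, every sequence chosen without looking at the data loses the full factor $M$ in length relative to an adapted one, even when only approximate optimality is required. The main step is a linear-quadratic construction whose cost measures weighted inversions in the order of the modes. A switch variable with hysteresis repeats this test at any chosen frequency while the data remain time-invariant. The combinatorial argument adapts ideas from depth-robust graphs [6] and sortedness testing [7]. A matching upper bound shows that the construction is optimal up to absolute constants.

## 2 Preliminaries and Notation

We write $[a;b]$ for the integers between $a$ and $b$, $\mathbf e_j$ for unit vectors, and $\mathbf 1$ for the vector of ones. The symbol $\|\cdot\|$ denotes the Euclidean norm and the induced norms of multilinear maps. For a scalar $d$, $\|d\|_0$ equals one if $d\ne0$ and zero otherwise. The letters $c,C$ denote positive absolute constants, which may change from line to line unless they carry an index. The constants in $O(\cdot)$ and $\asymp$ are absolute too. In particular, none depends on the number of modes or the state dimension.

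An *arc* is a mode in $[1;M]$ together with a positive duration. A *schedule* is a finite list of arcs filling the time horizon; adjacent arcs may have the same mode. A schedule is *supported* by $\boldsymbol\pi\in[1;M]^N$ if its modes form a subsequence of $\boldsymbol\pi$. Throughout, $N\ge M\ge2$ and

$$K:=\lfloor N/M\rfloor,\qquad \psi(k):=\frac{\min\{M,k\}}{k^2}.$$

Thus $\psi(K)\asymp\min\{M/N,M^3/N^2\}$.

## 3 Problem Formulation

An *instance* consists of dynamics $\mathbf f_1,\dots,\mathbf f_M:\mathbb R^{n_x}\to\mathbb R^{n_x}$ and a Mayer cost $m:\mathbb R^{n_x}\to\mathbb R$, for some $n_x$, such that:

(A$_1$). each $\mathbf f_j$ is $C^2$, and $\|\mathbf f_j\|$, $\|D\mathbf f_j\|$, $\|D^2\mathbf f_j\|$ are at most one everywhere;

(A$_2$). $m$ is $C^2$, and $\|Dm\|$, $\|D^2m\|$ are at most one everywhere.

Given a sequence $\boldsymbol\pi$, dwell times $\boldsymbol\delta\in[0,1]^M$, and switching costs $\boldsymbol\sigma\in\mathbb R_+^M$, the problem of [4] with fixed initial state and free final state is to

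$$\begin{aligned}\text{find}\quad&\mathbf x,\ \mathbf d\\ \text{minimizing}\quad&m(\mathbf x(1))+\sum_{i=1}^N\sigma_{\pi_i}\|d_i\|_0\\ \text{such that}\quad&\dot{\mathbf x}=\mathbf f_{\pi_i}(\mathbf x)\ \text{ on }[\tau_i,\tau_i+d_i),\quad \mathbf x(0)=\mathbf 0,\\ &d_i\in\{0\}\cup[\delta_{\pi_i},\infty),\quad \mathbf 1^\top\mathbf d=1,\end{aligned}\tag{P}$$

where $\tau_i=d_1+\dots+d_{i-1}$. Until Section 6 we take $\boldsymbol\delta=\boldsymbol\sigma=\mathbf 0$.

Let $J(S)$ be the Mayer cost of a schedule $S$. Let $V(\boldsymbol\pi)$ be its minimum over schedules supported by $\boldsymbol\pi$, $V_k$ its minimum over schedules with at most $k$ arcs, and $V^\star$ its infimum over all schedules. The worst-case gaps for prescribed and free sequences are

$$\Gamma(M,N):=\min_{\boldsymbol\pi\in[1;M]^N}\ \sup_{\text{instances}}\big(V(\boldsymbol\pi)-V^\star\big),\qquad \Gamma_{\rm free}(M,k):=\sup_{\text{instances}}(V_k-V^\star).$$

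### 3.1 Linear-Quadratic Instances

By (A$_1$), all trajectories stay in the closed unit ball. We call an instance *linear-quadratic* (LQ) if, on this ball and with $\mathbf x=(\mathbf z,w)$,

$$\mathbf f_j(\mathbf x)=(\mathbf b_j,L_j(\mathbf z)),\qquad m(\mathbf x)=\lambda w+L_{\rm f}(\mathbf z).$$

Here $\lambda>0$, the $\mathbf b_j$ are constant, and $L_j,L_{\rm f}$ are convex polynomials of degree at most two.

**Note 1.** Suppose $\|\mathbf b_j\|\le1/2$, and let the values, gradients, and Hessians of convex quadratics $L_j,L_{\rm f}$ at the origin be bounded by an absolute constant. Fix a smooth radial cutoff $\chi$ that equals one on the unit ball and vanishes outside radius two. For a sufficiently small absolute $\theta>0$,

$$\mathbf f_j=(\mathbf b_j,\theta\chi L_j),\qquad m=\theta\chi\,(w+\theta L_{\rm f})$$

is an LQ instance. Its objective is $\theta^2$ times the sum of the integrated running cost and the final cost. It therefore suffices to construct such velocities and quadratics.

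### 3.2 Main Results

**Theorem 1** (Lower bound)**.** *There are absolute constants $c_1,C_1>0$ with the following property. Let $\mu:=\min\{M,K\}$, and let $\Pi$ be a nonempty set of at most $2^{\mu/2000}$ sequences in $[1;M]^N$. Then there are an LQ instance with $n_x\le\mu+1$ and a schedule $S^\circ$ such that*

$$J(S)\ge J(S^\circ)+c_1\psi(K)\tag{1}$$

*whenever $S$ is supported by a member of $\Pi$ or has at most $K$ arcs. Moreover, $S^\circ$ has at most $C_1K$ arcs, each of duration at least $c_1/K$.*

Allowing a set $\Pi$ accounts for solving (P) with several prescribed sequences and keeping the best result.

**Theorem 2** (Upper bound)**.** *There is an absolute constant $C_2$ such that $V_k-V^\star\le C_2\psi(k)$ for every instance and every integer $k\ge1$.*

The cyclic sequence $(1,\dots,M,1,\dots,M,\dots)$ of length $N$ supports every schedule with at most $K$ arcs. The two theorems therefore give

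$$\Gamma(M,N)\asymp\min\Big\{\frac MN,\frac{M^3}{N^2}\Big\},\qquad \Gamma_{\rm free}(M,k)\asymp\min\Big\{\frac1k,\frac M{k^2}\Big\}.\tag{2}$$

For the second lower bound, take $N=Mk$ in Theorem 1. Both relations also hold with the suprema restricted to LQ instances.

## 4 Lower Bound Construction

Fix an even integer $r\ge1400$ and put $\bar{\mathbf a}:=\mathbf 1/r\in\mathbb R^r$. We construct a system that can earn a negative cost only by running at least half of its $r$ working modes in increasing order. We then label the modes so that the prescribed sequences can seldom do this.

### 4.1 Weighted Inversions

Consider a finite list of arcs with modes in $[1;r]$. Let $a_j$ be the total duration of mode $j$. Let $Q_{ij}$ be the sum of the products of durations over all pairs consisting of an arc of mode $i$ and a later arc of mode $j$. Define

$$I:=\sum_{i>j}\frac{Q_{ij}}{i-j}\ \ge0.\tag{3}$$

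**Lemma 1.** *If $I+\|\mathbf a-\bar{\mathbf a}\|^2\le1/(100r)$, then the list has a subsequence of $r/2$ arcs with strictly increasing modes.*

*Proof.* Let $H:=\{j\,|\,a_j\ge1/(2r)\}$. Each index outside $H$ contributes at least $1/(4r^2)$ to $\|\mathbf a-\bar{\mathbf a}\|^2$. Hence there are at most $0.04r$ such indices.

Independently for each $j\in H$, select one arc of mode $j$ with probability proportional to its duration. Call $i,j\in H$ *inverted* if the selected arc of the larger index comes first. For $i>j$, this has probability $Q_{ij}/(a_ia_j)\le4r^2Q_{ij}$. Define

$$\ell(j):=\sum_{i\text{ inverted with }j}\frac1{|i-j|}.$$

The expectation of $\sum_{j\in H}\ell(j)$ is at most $8r^2I\le0.08r$. Fix a selection satisfying this bound. Then $\ell(j)>1/4$ for at most $0.32r$ indices.

Let $U$ be the union of the integer intervals in $[1;r]$ in which more than half of the indices lie outside $H$. It contains $[1;r]\setminus H$. A minimal subfamily of these intervals with the same union covers each point at most twice, so $|U|\le4\cdot0.04r=0.16r$. At least $0.52r$ indices therefore lie outside $U$ and satisfy $\ell(j)\le1/4$.

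Suppose two of them, $j<i$, are inverted. Since $j\notin U$, the interval $[j;i]$ contains at least $(i-j+1)/2$ elements of $H$. Each of these elements is inverted with $i$ or with $j$, at distance at most $i-j$. Thus $\ell(i)+\ell(j)>1/2$, a contradiction. The selected arcs of these indices are therefore in increasing order. □

### 4.2 The Switched System

Define a linear map $\boldsymbol W$ and an inner-product norm on $\mathbb R^r$ by

$$(\boldsymbol W\mathbf y)_j:=\sum_{i>j}\frac{y_i}{i-j},\qquad \|\mathbf y\|_W^2:=\|\mathbf y\|^2+\|\boldsymbol W\mathbf y\|^2+(\mathbf 1^\top\mathbf y)^2.$$

Since $\sum_{n\ge1}n^{-2}<2$, we have

$$\|\mathbf e_j\|_W\le2,\qquad\|\bar{\mathbf a}\|_W\le2,\qquad0\le(\boldsymbol W\bar{\mathbf a})_j\le1.\tag{4}$$

Set $A:=10^4$ and $\eta:=1/700$. The state is $(\mathbf y,h)\in\mathbb R^r\times\mathbb R$ and starts at zero. There are $r$ *working* modes and three auxiliary modes:

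| Mode | $\dot{\mathbf y}$ | $\dot h$ | Running cost |
|---|---|---|---|
| $j\in[1;r]$ | $\mathbf e_j$ | $0$ | $(\boldsymbol W\mathbf y)_j+(\boldsymbol W\mathbf y)_j^2+(\mathbf 1^\top\mathbf y-j/r)^2+Ah^2-\eta/r$ |
| up | $\mathbf 0$ | $1$ | $A\Vert\mathbf y-\bar{\mathbf a}\Vert_W^2$ |
| reset | $-\bar{\mathbf a}$ | $0$ | $A(h-1)^2$ |
| down | $\mathbf 0$ | $-1$ | $A\Vert\mathbf y\Vert_W^2$ |

The final cost is $A\|\mathbf y-\bar{\mathbf a}\|_W^2$. For now the horizon is $\Theta:=4P-3$, where $P\ge1$ is an integer. We rescale it in Section 4.5.

The *reference schedule* runs modes $1,\dots,r$ for time $1/r$ each, and then up, reset, and down for unit time each. This returns the state to zero. The pattern is repeated until the end of the $P$-th pass through the working modes.

Along this schedule, the auxiliary modes and the final state cost nothing. During mode $j$ we have $(\boldsymbol W\mathbf y)_j=h=0$ and $|\mathbf 1^\top\mathbf y-j/r|\le1/r$. As $r\ge2/\eta$, its cost is at most

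$$P\Big(\frac1{r^2}-\frac\eta r\Big)\le-\frac{\eta P}{2r}.\tag{5}$$

For arbitrary states, the inequality $q+q^2\ge-1/4$ gives the following bounds.

(B$_1$). A working mode has running cost at least $-1/2$. This improves to $1/2$ if $\mathbf 1^\top\mathbf y\notin[-1,2]$, and to $A/10$ if $h\ge1/3$.

(B$_2$). Auxiliary modes have nonnegative running cost. That of reset is at least $A/10$ if $h\le2/3$.

### 4.3 Cost of an Arbitrary Schedule

We divide a trajectory according to its crossings of the strip $1/3\le h\le2/3$. Start with $\alpha_1'=\alpha_1=0$. Given $\alpha_k$, proceed as follows.

- If $h$ does not reach $2/3$ after $\alpha_k$, set $\beta_k=\beta_k'=\Theta$, call $k$ *terminal*, and stop. Otherwise, let $\beta_k'$ be the first such time, and let $\beta_k$ be the last time in $[\alpha_k,\beta_k']$ with $h=1/3$.
- If $h$ does not reach $1/3$ after $\beta_k'$, stop. Otherwise, let $\alpha_{k+1}$ be the first such time, and let $\alpha_{k+1}'$ be the last time in $[\beta_k',\alpha_{k+1}]$ with $h=2/3$.

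Each crossing takes time at least $1/3$, so the procedure ends. We call $[\alpha_k',\beta_k']$ a *round* and $[\alpha_k,\beta_k]$ its *core*. The cost of a round is its integrated running cost, plus the final cost if the round is terminal.

Outside the rounds we have $h\ge1/3$. By (B$_1$)–(B$_2$), the total cost is at least the sum of the costs of the rounds.

**Lemma 2.** *Every round costs at least $-7\eta/r$. If a round has negative cost, then its core contains a subsequence of $r/2$ working arcs with strictly increasing modes.*

*Proof.* Consider a round of cost $Z<0$ and drop its index. Let $E_0$ and $E_1$ be the costs on $[\alpha',\alpha]$ and $[\beta,\beta']$. For a terminal round, let $E_1$ be the final cost instead. Both are nonnegative.

Within the core, let $u$ be the time spent in reset and $\Lambda$ the time spent in working modes. Let $\Lambda_{\rm out}$ be the part of $\Lambda$ during which $\mathbf 1^\top\mathbf y\notin[-1,2]$. Note that $h\le2/3$ on the core.

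*Step 1: coarse bounds.* The quantity $\mathbf 1^\top\mathbf y$ has derivative $1$ in working modes, $-1$ in reset, and $0$ otherwise. Integrating the derivative of its projection onto $[-1,2]$ gives $\Lambda-\Lambda_{\rm out}\le3+u$. Hence (B$_1$)–(B$_2$) yield

$$0>Z\ge E_0+E_1+\frac A{10}u+\frac12\Lambda_{\rm out}-\frac12(3+u).$$

It follows that $u+\Lambda_{\rm out}\le3$ and

$$E_0+E_1\le3/2,\qquad u\le1,\qquad\Lambda\le6.\tag{6}$$

*Step 2: endpoints of the core.* Put $\mathbf y_0:=\mathbf y(\alpha)$ and $\mathbf y_1:=\mathbf y(\beta)$. We claim that

$$\|\mathbf y_0\|_W^2\le4E_0/A,\qquad\|\mathbf y_1-\bar{\mathbf a}\|_W^2\le4E_1/A.\tag{7}$$

In the first round, $\mathbf y_0=\mathbf 0$. In any other round, $h$ goes from $2/3$ to $1/3$ on $[\alpha',\alpha]$ without leaving the strip, and all running costs there are nonnegative. Mode down is active for time at least $1/3$, so $\|\mathbf y\|_W^2\le3E_0/A$ at some instant. The modes that move $\mathbf y$ are active for time at most $10E_0/A$. By (4) and (6),

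$$\|\mathbf y_0\|_W\le\sqrt{3E_0/A}+20E_0/A\le2\sqrt{E_0/A}.$$

The second inequality in (7) is immediate for a terminal round. Otherwise, it follows in the same way from mode up on $[\beta,\beta']$.

*Step 3: inversions.* Let $X_j(t)$ be the time spent in working mode $j$ during $[\alpha,t]$, and put $\mathbf a:=\mathbf X(\beta)$. Let $I$ be the quantity (3) for the working arcs restricted to the core. Then

$$I=\int_\alpha^\beta(\boldsymbol W\mathbf X)^\top\dot{\mathbf X}\,dt.$$

On the core, $\mathbf y(t)=\mathbf y_0+\mathbf X(t)-u(t)\bar{\mathbf a}$, where $u(t)\in[0,u]$ is the reset time so far. By (4), the running cost of working mode $j$ is at least

$$(\boldsymbol W\mathbf y_0)_j+(\boldsymbol W\mathbf X)_j-u-\eta/r.$$

Integrating and using $\Lambda\le6$ gives

$$Z\ge E_0+E_1+\Big(\frac A{10}-6\Big)u+I-\|\mathbf a\|\,\|\mathbf y_0\|_W-\frac{6\eta}r.\tag{8}$$

Set $\rho:=\|\mathbf y_0\|_W+\|\mathbf y_1-\bar{\mathbf a}\|_W+u$. By (7) and $u\le1$, the first three terms in (8) sum to at least

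$$\frac A{12}\big(\|\mathbf y_0\|_W^2+\|\mathbf y_1-\bar{\mathbf a}\|_W^2+u^2\big)\ge\frac A{36}\rho^2.$$

Since $\mathbf a=\mathbf y_1-\mathbf y_0+u\bar{\mathbf a}$ and $\|\bar{\mathbf a}\|=r^{-1/2}$, we have $\|\mathbf a-\bar{\mathbf a}\|\le\rho$. Therefore

$$\|\mathbf a\|\,\|\mathbf y_0\|_W\le\frac\rho{\sqrt r}+\rho^2\le\frac\eta r+\Big(\frac1{4\eta}+1\Big)\rho^2=\frac\eta r+176\rho^2.$$

As $A/36>177$, substitution in (8) yields

$$Z\ge I+\|\mathbf a-\bar{\mathbf a}\|^2-\frac{7\eta}r.$$

This proves the first assertion. Since $Z<0$ and $7\eta=1/100$, Lemma 1 proves the second. □

### 4.4 Labeling the Modes

Let $r\le M$ and let $\iota:[1;r]\to[1;M]$ be injective. A *chain* in $\boldsymbol\pi$ is a tuple of $\nu:=r/2$ positions $p_1<\dots<p_\nu$ such that $\pi_{p_i}=\iota(j_i)$ for some $j_1<\dots<j_\nu$. Chains are *separated* if their intervals $[p_1;p_\nu]$ are pairwise disjoint. The next proof is a first-moment count of increasing subsequences, as in [9].

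**Lemma 3.** *Given at most $2^\nu$ sequences in $[1;M]^N$, there is an injection $\iota$ for which none of them has more than $1000K/r$ separated chains.*

*Proof.* Choose $\iota$ uniformly at random. Since $\nu\le M/2$, a fixed tuple of positions is a chain with probability at most

$$\frac{\binom r\nu}{M(M-1)\cdots(M-\nu+1)}\le\Big(\frac8M\Big)^\nu.$$

Put $b:=(\nu-1)M/(32e)$, and call a tuple *short* if $p_\nu-p_1\le b$. The number of short tuples is at most

$$N\frac{b^{\nu-1}}{(\nu-1)!}\le N\Big(\frac M{32}\Big)^{\nu-1}.$$

The expected number of short chains in all the sequences together is therefore at most

$$2^\nu\cdot32\,\frac NM\,4^{-\nu}\le\frac{64N}{Mr}.$$

Fix an injection satisfying this bound. In any one sequence, at most $N/b\le348N/(Mr)$ separated chains are not short. Adding the two bounds and using $N/M\le2K$ completes the proof. □

### 4.5 Proof of Theorem 1

*Case $\mu\ge2000$.* Let $r$ be the largest even integer not exceeding $\mu-3$. Then $r\ge1400$, $r\ge\mu/2$, and $|\Pi|\le2^{r/2}$. Label the working modes by the injection from Lemma 3. Assign three further labels to up, reset, and down, and make any remaining modes copies of down. Choose

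$$P:=\lceil28000K/r\rceil.$$

Since $r\le K$, we have $Pr\asymp K$.

Suppose $S$ is supported by a member of $\Pi$. By Lemma 2, each round of negative cost gives a chain in that sequence. These chains are separated, because an arc of mode up lies between any two cores. Thus at most $1000K/r$ rounds have negative cost. If instead $S$ has at most $K$ arcs, there are at most $2K/r$ such rounds.

In both cases, Lemma 2 shows that the cost of $S$ is at least

$$-\frac{7\eta}r\cdot\frac{1000K}r\ge-\frac{\eta P}{4r}.$$

By (5), it exceeds the cost of the reference schedule by at least $\eta P/(4r)$.

To normalize, use orthonormal coordinates for the norm $(\|\mathbf y\|_W^2+h^2)^{1/2}$. Divide time by $\Theta$ and put $\mathbf z:=(\mathbf y,h)/(4\Theta)$. By (4), all velocities then have norm at most $1/2$. Replace each running cost $L$ by $\Theta^{-2}L(4\Theta\mathbf z)$, and the final cost $L_{\rm f}$ by $\Theta^{-3}L_{\rm f}(4\Theta\mathbf z)$. This multiplies every total cost by $\Theta^{-3}$.

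The functionals $(\boldsymbol W\mathbf y)_j$, $\mathbf 1^\top\mathbf y$, and $h$ have dual norm at most one. Together with (4) and $\Theta\ge1$, this bounds the values, gradients, and Hessians of the new quadratics at the origin by an absolute constant. Note 1 gives an LQ instance of dimension $r+2\le\mu$, with gap at least

$$\frac{\theta^2\eta P}{4r\Theta^3}\ge\frac c{rP^2}\asymp\frac r{K^2}\asymp\psi(K).$$

The rescaled reference schedule $S^\circ$ has at most $P(r+3)\le CK$ arcs, each of duration at least $1/(4Pr)\ge c/K$.

*Case $\mu<2000$.* Now $\Pi$ has one member and $\psi(K)\asymp K^{-2}$, so the chattering example suffices. Some mode occurs at most $K$ times in the sequence. Give it the scalar dynamics $\dot z=-1/2$, and give all other modes $\dot z=1/2$. Use running cost $z^2$ and no final cost.

For every schedule $S$ in the statement, $z$ has at most $2K+1$ affine pieces. A piece of duration $d$ costs at least $d^3/48$. By convexity, the total cost is at least

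$$\frac1{48(2K+1)^2}\ge\frac1{432K^2}.$$

Alternating the two velocities on $12K$ equal arcs costs $1/(1728K^2)$. Take this schedule as $S^\circ$ and apply Note 1. □

## 5 Upper Bounds

### 5.1 Merging Arcs

To prove Theorem 2, we move duration between two arcs until one disappears and keep the better endpoint. This is the principle of pipage rounding [1]. Segments of equal velocity are merged in a related way in [8].

**Lemma 4.** *Consider two arcs of a schedule, with durations $a$ and $b$, separated by arcs of total duration $\tau$. One of the two can be deleted, and the other given duration $a+b$, so that $J$ increases by at most $Cab$. If they have the same mode, the bound improves to $C\tau ab$.*

*Proof.* Give the two arcs durations $t$ and $a+b-t$, and denote the cost by $g(t)$. By linear interpolation,

$$\min\{g(0),g(a+b)\}\le\frac{b\,g(0)+a\,g(a+b)}{a+b}\le g(a)+\frac{ab}2\sup_{[0,a+b]}|g''|.$$

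By (A$_1$), the variational equations, and Gronwall's inequality, the flows have bounded first and second derivatives in time and state, for times at most one. For the same reason, any composition $\Psi$ of flows with total duration $\tau\le1$ satisfies

$$\|\Psi(\mathbf x)-\mathbf x\|+\|D\Psi(\mathbf x)-\mathrm{Id}\|+\|D^2\Psi(\mathbf x)\|\le C\tau.\tag{9}$$

The chain rule and (A$_2$) now give $|g''|\le C$.

Suppose both arcs have dynamics $\mathbf f$, with flow $\Phi^t$. Let $\Psi$ be the transition map of the arcs between them, $\mathbf x_0$ the state before the first, and $\mathbf v(t):=\Phi^t(\mathbf x_0)$. The state after the second arc is $\boldsymbol\gamma(t)=\Phi^{a+b-t}(\Psi(\mathbf v(t)))$. From $\mathbf f\circ\Phi^s=D\Phi^s\,\mathbf f$ we obtain

$$\boldsymbol\gamma'=D\Phi^{a+b-t}(\Psi(\mathbf v))\,\mathbf B(\mathbf v),\qquad\mathbf B:=D\Psi\,\mathbf f-\mathbf f\circ\Psi.$$

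Moreover,

$$D\mathbf B=D^2\Psi[\mathbf f,\cdot]+D\Psi\,D\mathbf f-(D\mathbf f\circ\Psi)\,D\Psi.$$

By (9) and (A$_1$), $\|\mathbf B\|+\|D\mathbf B\|\le C\tau$. Hence $\|\boldsymbol\gamma'\|+\|\boldsymbol\gamma''\|\le C\tau$. Composing with the remaining flows and with $m$ gives $|g''|\le C\tau$. □

*Proof of Theorem 2.* For $k=1$, the gap is at most two, since all final states lie in the unit ball. For $k\ge2$, put $n:=\lfloor k/2\rfloor$ and start from any schedule. When pieces of total duration $d$ are merged successively, the products $ab$ in Lemma 4 sum to at most $d^2/2$.

If $M>n$, cut the arcs at the multiples of $1/n$ and merge all pieces within each cell. This costs at most $C/n$. In either case, at most $\min\{M,n\}$ modes are now in use.

Process these modes one at a time. If mode $j$ has total duration $a_j$, cut its arcs into $\lceil na_j\rceil$ consecutive groups, each of total duration at most $1/n$. Merge the pieces of each group from left to right. A group costs at most $C\tau/n^2$, where $\tau$ is the time spent in other modes between its first and last piece. These times sum to at most one over the groups of mode $j$. Processing mode $j$ thus costs at most $C/n^2$. It changes neither the number nor the durations of the arcs of other modes.

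The final schedule has at most $\sum_j\lceil na_j\rceil\le2n\le k$ arcs. The total increase in cost is at most $C\min\{M,n\}/n^2\le C\psi(k)$. Taking the infimum over the initial schedule proves the claim. □

### 5.2 Common Running Costs

The construction of Section 4 uses running costs that depend on the mode. Within the LQ class this is necessary: with a common running cost, the chattering example gives the right order. The proof combines symmetric splitting [15] with an averaging argument in the spirit of [16].

**Proposition 1.** *If the supremum defining $\Gamma(M,N)$ is restricted to LQ instances with $L_1=\dots=L_M$, then the resulting gap has order $M^2/N^2$.*

*Proof.* The example in the second case of Section 4.5 works for any single sequence and gives the lower bound. For the upper bound we may assume $K\ge2$. Let the sequence begin with $n:=\lfloor K/2\rfloor$ copies of $(1,\dots,M,M,\dots,1)$, and put $\Delta:=1/n$.

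Absorb $\lambda$ into the common running cost $L$, and relax the dynamics to $\dot{\mathbf z}=\mathbf v\in\operatorname{conv}\{\mathbf b_j\}$. By weak compactness there is an optimal pair $(\mathbf z^\star,\mathbf v^\star)$, whose cost is at most $V^\star$. Define

$$\mathbf p(t):=\nabla L_{\rm f}(\mathbf z^\star(1))+\int_t^1\nabla L(\mathbf z^\star(s))\,ds,\qquad \mathcal H(t):=\min_j\mathbf p(t)^\top\mathbf b_j.$$

First-order optimality gives $\mathbf p^\top\mathbf v^\star=\mathcal H$ almost everywhere. At such a time $t$, the nonnegative function $s\mapsto\mathbf p(s)^\top\mathbf v^\star(t)-\mathcal H(s)$ vanishes at $s=t$. Hence $\dot{\mathcal H}=\dot{\mathbf p}^\top\mathbf v^\star$ almost everywhere.

Since $\dot{\mathbf p}$ is bounded and Lipschitz, $\mathcal H$ is Lipschitz and $\mathcal H(t)-Ct^2$ is concave. Thus $\dot{\mathcal H}$ has total variation at most $C$.

On each cell of length $\Delta$, write the mean of $\mathbf v^\star$ as a convex combination $\sum_j\omega_j\mathbf b_j$. Give mode $j$ duration $\omega_j\Delta/2$ in both halves of the palindrome. The resulting velocity $\mathbf v$ has the same mean as $\mathbf v^\star$ and is symmetric about the midpoint $t_c$. Therefore $\|\mathbf z-\mathbf z^\star\|_\infty\le2\Delta$, and on each cell

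$$\int\mathbf p^\top(\mathbf v-\mathbf v^\star)\,dt=\int(\mathbf p(t_c)-\mathbf p(t))^\top\mathbf v^\star\,dt+O(\Delta^3)=\int(t_c-t)\dot{\mathcal H}\,dt+O(\Delta^3).$$

The last integral is at most $\Delta^2$ times the variation of $\dot{\mathcal H}$ on the cell. Summing over cells bounds the first-order change in cost by $C\Delta^2$. The quadratic remainder is at most $\|\mathbf z-\mathbf z^\star\|_\infty^2\le4\Delta^2$. □

## 6 Sequence Length, Dwell Times, and Switching Costs

The gaps in (2) are nonincreasing in $N$ and $k$, and can be inverted as follows.

**Corollary 1.** *Let $\epsilon>0$ be below a suitable absolute constant. The number of freely chosen arcs needed to guarantee a gap of at most $\epsilon$ on all instances has order $\min\{\epsilon^{-1},(M/\epsilon)^{1/2}\}$. The shortest prescribed sequence with this guarantee has length of order*

$$M\min\{\epsilon^{-1},(M/\epsilon)^{1/2}\}.$$

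We now restore $\boldsymbol\delta$ and $\boldsymbol\sigma$ in (P). The *free value* is the infimum of the optimal value of (P) over sequences of all lengths. A sequence is *exact* if it attains the free value on every instance.

**Corollary 2.** *Let $c_3:=c_1/(2C_1)$.*

*(i) For every $\boldsymbol\pi\in[1;M]^N$ there is an LQ instance on which the optimal value of* (P) *exceeds the free value by at least $c_1\psi(K)/2$, whenever*

$$\max_j\delta_j\le c_1/K,\qquad\max_j\sigma_j\le c_3\psi(K)/K.$$

*(ii) The cyclic sequence of length $N$ is exact if $\min_j\delta_j\ge1/K$. It is also exact if $\boldsymbol\delta=\mathbf 0$ and $\boldsymbol\sigma=\sigma\mathbf 1$ with $\sigma\ge8C_2\psi(K)/K$.*

*(iii) If $\boldsymbol\delta=\mathbf 0$ and $\boldsymbol\sigma=\sigma\mathbf 1$ with $0<\sigma\le c_3$, then the shortest exact sequence has length of order*

$$\min\{M\sigma^{-1/2},\,M^{4/3}\sigma^{-1/3}\}.$$

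*Proof.* (i) The schedule $S^\circ$ of Theorem 1 satisfies the dwell-time constraints, and its switching cost is at most $c_1\psi(K)/2$. The optimal value of (P) is at least $V(\boldsymbol\pi)$. The claim follows from (1).

(ii) It suffices to show that schedules with more than $K$ arcs can be disregarded. Under the first condition they are infeasible. Under the second, they cost at least $V^\star+\sigma(K+1)$. By Theorem 2, some schedule with at most $\lceil K/2\rceil$ arcs costs no more than

$$V^\star+4C_2\psi(K)+\sigma\lceil K/2\rceil\le V^\star+\sigma(K+1).$$

(iii) Extending an exact sequence keeps it exact. Hence (i) with $N=M$ excludes exact sequences of length at most $M$. For longer sequences, (i) and (ii) place the threshold at $\sigma\asymp\psi(K)/K=\min\{K^{-2},MK^{-3}\}$. Solving for $K$ and using $N\asymp MK$ gives the result. □

**Note 2.** The lower bounds concern the global optimal value of (P). They therefore apply to any solver and any exact transcription of it, including the multiple shooting formulation of [4]. They also persist if terminal conditions satisfied by $S^\circ$ are added. Our upper bounds are proved only for a free final state.

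## 7 Conclusions

For the class (A$_1$)–(A$_2$) with free final state, the cyclic sequence is optimal, up to absolute constants, among sequences chosen independently of the data. Its worst-case gap has order $\min\{M/N,M^3/N^2\}$. Improving this guarantee requires choosing the sequence from the problem data or restricting the class, as in Proposition 1.

The hard instances depend on $M$, $N$, and the prescribed sequences, and their dimension grows with $\min\{M,N/M\}$. We have not optimized the constants. The sharp dependence on $M$ in fixed state dimension, and matching upper bounds under terminal constraints, are left open.
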